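\documentclass[12pt]{article}
\usepackage{fullpage,setspace,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\het}{het}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\risk}{\mathfrak r}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Convergence Rates for Maximin Surrogate Transformations under a Constant Cross-Arm Coupling}
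\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{liu2026} combine $d$ surrogate features so as to maximize the worst-case explained variation of the individual treatment effect, over cross-arm coupling matrices that do not vary with covariates. They prove consistency of the estimated coefficients, but obtain a root-$n$ rate only for a ridge-penalized target. We determine how fast the original coefficients can be learned, for an operator-norm ball of radius below one and conditional covariances bounded away from zero and infinity. At every fixed population, root-$n$ moment estimates give the rate $n^{-\gamma_d}$ with $\gamma_d=1/(4-2^{2-d})$, and a Gaussian trial with $2d$ covariate strata shows that this exponent is sharp. With one, two, three and four surrogates, the worst pointwise rates are thus $n^{-1/2}$, $n^{-1/3}$, $n^{-2/7}$ and $n^{-4/15}$. Over a sufficiently large bounded class of trials with a fixed number of strata, the minimax rate is $n^{-1/4}$, already for one surrogate and a binary covariate. On that class, any replacement target that stays within a small distance $b\ge n^{-1/4}$ of the original has worst-case estimation error at least of order $1/(b\sqrt n)$, and ridge stabilization attains this order. For $d\ge2$ the slow rate occurs in every neighborhood of every homoscedastic stratified trial with a nonzero transformation, and we find its exact dependence on the amount of heteroscedasticity.

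\vspace{0.3cm}
\noindent\textbf{Keywords:} Surrogate evaluation; Distributionally robust optimization; Minimax lower bound; Nonregular estimation; Ridge stabilization; Singularity degree.
\end{abstract}

\setstretch{1.2}

\section{Introduction}

\subsection{Background}

A surrogate marker is useful when its response to treatment predicts the response of a clinical outcome that is slower or more costly to measure. For an individual patient this is a statement about both treatment arms at once, so a randomized trial cannot fully identify it. \citet{liu2026} respond with a maximin rule. They describe the unknown cross-arm dependence by a matrix $\Gamma$, common to all covariate values, and select the transformation of the surrogate that performs best under the least favorable $\Gamma$.

The rule has two outputs, a robust utility $\cR^*$ and a coefficient vector $\beta^*$. The coefficients are what a later trial uses: if that trial finds a mean effect $\ell$ on the surrogate features, the predicted clinical effect is $\ell^\top\beta^*$. Yet no rate of convergence is available for $\beta^*$. Theorem~2 of \citet{liu2026} gives consistency. Their Theorem~4 gives asymptotic normality for a different vector $\beta^*_\lambda$, defined by a fixed ridge penalty on $\Gamma$, under an interiority condition. We ask whether a sharper analysis, another estimator or another form of stabilization could deliver root-$n$ accuracy with little or no change of target.

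\subsection{Related literature}

The mean-square criterion for a transformed surrogate is due to \citet{wang2020}, who optimize it under working independence of the arms. \citet{alonso2015} study how the association between individual effects varies with the unidentified correlations. The estimand, the ambiguity set and the ridge device studied here are all from \citet{liu2026}.

The closest statistical analogue is the maximin effect of \citet{meinshausen2015}. \citet{guo2024} shows that its estimator can be nonregular and unstable, and studies a ridge-type version. \citet{meitz2025} derive limit laws for sample minimax solutions under regularity conditions. A nonunique adversary need not cause a slow rate: \citet{koo2025} estimate a robust synthetic-control effect at the parametric rate, up to a logarithm, in just that situation. Lower bounds for divergence-based robust learning appear in \citet{duchi2021}. These results do not determine the rate for $\beta^*$, where the adversary acts through conditional covariance square roots.

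Several of our tools come from optimization. Square-root stability of optimizers under quadratic growth is classical \citep{bonnans2000}, as is the first-order behavior of the nuclear norm \citep{watson1992}. \citet{zhou2017} show that Lipschitz error bounds can fail for nuclear-norm problems without strict complementarity. \citet{sturm2000} proves that each step of facial reduction costs at most one square root in the error bound for a linear matrix inequality, and shows sharpness by repeated squaring; see also \citet{drusvyatskiy2017}. Our Lemma~\ref{lem:error} adapts his argument, and our chain of surrogates follows the idea of his example. A general semidefinite example does not suffice here, because all the coefficients of the optimization problem must arise from the moments of a single trial. Our reduction to testing is in the tradition of \citet{donoho1991}. Lower bounds on the tradeoff between bias and variance are developed by \citet{low1995} and \citet{derumigny2023}.

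\subsection{Our contributions}

We work with fixed $d$, the full operator-norm ball of radius $r<1$, and uniformly nondegenerate, bounded conditional covariances. The minimax results concern covariates with finitely many values and bounded fourth moments. All lower bounds use Gaussian trials with $d$ markers entering linearly.

First, we find the exact worst pointwise rate, $n^{-\gamma_d}$ with $\gamma_d=1/(4-2^{2-d})$ (Theorem~\ref{thm:point}). The unpenalized estimator is therefore root-$n$ consistent at every population if and only if $d=1$.

Second, we show that the minimax rate is $n^{-1/4}$ for every $d$, and we determine the best precision obtainable by moving the target a prescribed small distance (Theorem~\ref{thm:global}). The ridge penalty is optimal up to constants among all such modifications.

Third, we trace the slow rate to variation of the conditional covariances across covariate values (Theorem~\ref{thm:local}). Near a homoscedastic trial with $\beta^*\ne0$ and $d\ge2$, variation of size $h$ gives the minimax rate $n^{-1/2}+\min(h^2,h^{1/2}n^{-1/4})$.

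Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:theory} states the results, and Section~\ref{sec:examples} describes the hard trials. Proofs are in the Appendix.

\section{Target estimand and statistical model}\label{sec:setup}

\subsection{Study setup and maximin transformation}

Let $A\in\{0,1\}$ be a randomized treatment and $X$ the baseline covariates. The vector $Z^{(a)}\in\R^{1+d}$ consists of the potential outcome $Y^{(a)}$ followed by $d$ surrogate features $\phi(S^{(a)})$. In our examples $\phi$ is the identity. Given $X=x$, let $Z^{(a)}$ have mean $m_a(x)$ and covariance $V_a(x)$, and put
\[
W_a(x)=V_a(x)^{1/2},\qquad \delta(x)=m_1(x)-m_0(x).
\]
We observe $n$ independent copies of $(X,A,Z^{(A)})$ from a trial with covariate law $\mathbb P_X$, and independently $N\ge n$ covariate draws from a target law $\mathbb Q_X$. An unsubscripted $\E$ averages a function of $X$ over $\mathbb Q_X$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\ip{\cdot}{\cdot}$ for the Frobenius inner product.

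\begin{assumption}[Covariances and ambiguity set]\label{ass:basic}
For some $\Lambda\ge1$, $\Lambda^{-1}I\preceq W_a(x)\preceq\Lambda I$ for all $a,x$, and $\E|\delta|^2<\infty$. The ambiguity set is $\cG=\{\Gamma\in\R^{(1+d)\times(1+d)}:\|\Gamma\|_\op\le r\}$ with $0<r<1$.
\end{assumption}

This is the default ambiguity set of \citet{liu2026}, whose margin $\varepsilon_\Gamma$ is $1-r$. Under the coupling $\Gamma$, the second moment of $Z^{(1)}-Z^{(0)}$ is
\[
M(\Gamma)=B-\E(W_1\Gamma W_0)-\E(W_1\Gamma W_0)^\top,\qquad B=\E(V_1+V_0+\delta\delta^\top).
\]
Let $c(\Gamma)\in\R^d$ and $G(\Gamma)\in\R^{d\times d}$ be its lower blocks. The utility of $\beta$ is $\cR(\beta,\Gamma)=2\beta^\top c(\Gamma)-\beta^\top G(\Gamma)\beta$. For $\lambda\ge0$, let $\beta^*_\lambda$ be the unique maximizer of
\begin{equation}\label{eq:maximin}
F_\lambda(\beta)=\min_{\Gamma\in\cG}\{\cR(\beta,\Gamma)+\lambda\|\Gamma\|_F^2\}.
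\end{equation}
By the minimax theorem, $\beta^*_\lambda=G(\Gamma)^{-1}c(\Gamma)$ at any minimizer of $q(\Gamma)+\lambda\|\Gamma\|_F^2$, where $q=c^\top G^{-1}c$. This is the definition used by \citet{liu2026}. Write $F=F_0$, $\beta^*=\beta^*_0$ and $\cR^*=F(\beta^*)$.

The following form of the criterion underlies our analysis. Let $e$ be the first coordinate vector of $\R^{1+d}$, and define
\[
u(\beta)=(1,-\beta^\top)^\top,\qquad L(\beta)=ee^\top-u(\beta)u(\beta)^\top,\qquad K(\beta)=\E\{W_1L(\beta)W_0\}.
\]
Since $\cR(\beta,\Gamma)=\tr\{L(\beta)M(\Gamma)\}$,
\begin{equation}\label{eq:nuclear}
\cR(\beta,\Gamma)=\tr\{L(\beta)B\}-2\ip{\Gamma}{K(\beta)},\qquad
F(\beta)=\tr\{L(\beta)B\}-2r\|K(\beta)\|_*.
\end{equation}
For $\beta\neq0$ the matrix $L(\beta)$ has rank two, and $K(\beta)\ne0$ because $\ip{L}{K}=\E\|W_1^{1/2}LW_0^{1/2}\|_F^2$. If the covariances do not depend on $x$, then $K(\beta)$ also has rank two and $F$ is smooth away from zero. Otherwise the rank of $K(\beta)$ can change with $\beta$, and $F$ can have kinks.

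\subsection{Stratified trials and plug-in estimation}

Put $\mu=(1-r)/\Lambda^2$. For $v\in\R^{1+d}$ and $\Gamma\in\cG$,
\[
v^\top M(\Gamma)v\ge\E\big(|W_1v|^2+|W_0v|^2-2r|W_1v||W_0v|\big)\ge2\mu|v|^2 .
\]
A \emph{surface} is an affine map $\wt M$ from $\cG$ to the symmetric matrices of order $1+d$, with norm $\|\wt M\|=\max_{\cG}\|\wt M(\Gamma)\|_F$. It is \emph{admissible} if its lower-right block is at least $\mu I$ on $\cG$, which holds whenever $\|\wt M-M\|\le\mu$. We write $\beta_\lambda(\wt M)$ for the solution of \eqref{eq:maximin} computed from an admissible surface. The estimators of \citet{liu2026} have this form, with a debiased estimate of $M$.

\begin{assumption}[Stratified trial]\label{ass:strata}
The covariate takes values in $\{1,\dots,J\}$ with $J\ge2$, and $\mathbb P(A=1)=1/2$. For all $a$ and $x$, $\mathbb P_X(x)\ge1/\Lambda$, $|m_a(x)|\le\Lambda$, and $\E_{\mathbb P}(|Z^{(a)}|^4\mid X=x)\le32(1+d)^2\Lambda^4$.
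\end{assumption}

Let $\cP$ be the class of data-generating laws satisfying Assumptions~\ref{ass:basic} and~\ref{ass:strata}. On $\cP$ the surface is a polynomial function $M_\theta$ of $\theta=(\mathbb Q_X(x),m_a(x),W_a(x))_{a,x}$. This parameter ranges over a compact convex set $\Theta$, and interior points are taken relative to its affine hull. The fourth-moment bound admits, for each $\theta\in\Theta$, the \emph{Gaussian trial} in which $Z^{(a)}$ is normal given $X$.

Let $\wh\theta$ be the projection onto $\Theta$ of the target frequencies, the cell means and the square roots of the cell covariances, with arbitrary values in empty cells. Then
\begin{equation}\label{eq:thetahat}
\sup_{P\in\cP}\E_P|\wh\theta-\theta|\le Cn^{-1/2}.
\end{equation}
Indeed, each cell has at least $n/(4\Lambda)$ patients outside an event of exponentially small probability, and $\|\wh V^{1/2}-V_a(x)^{1/2}\|_F\le\Lambda\|\wh V-V_a(x)\|_F$ for $\wh V\succeq0$. The \emph{plug-in estimator} is $\wh\beta_\lambda=\beta_\lambda(M_{\wh\theta})$. All nuisance functions are estimable at the parametric rate in this model, so our lower bounds do not come from difficult nuisance estimation.

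\section{Theoretical properties}\label{sec:theory}

\subsection{Convergence at a fixed population}

We begin with the asymptotic framework of \citet{liu2026}, in which the population is fixed. Define
\[
\gamma_d=\frac{1}{4-2^{2-d}}=\frac{2^{d-2}}{2^d-1},\qquad\text{so that}\qquad
\gamma_1=\tfrac12,\quad\gamma_2=\tfrac13,\quad\gamma_3=\tfrac27,\quad\gamma_4=\tfrac4{15}.
\]

\begin{theorem}[Worst pointwise rate]\label{thm:point}
Fix $d\ge1$ and $0<r<1$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:basic}, with an arbitrary covariate space, there is a constant $C$ depending on the population such that
\[
|\beta_0(\wt M)-\beta^*|\le C\|\wt M-M\|^{2\gamma_d}
\]
for all surfaces $\wt M$ sufficiently close to $M$. Hence $\|\wh M-M\|=O_p(n^{-1/2})$ implies $|\beta_0(\wh M)-\beta^*|=O_p(n^{-\gamma_d})$.
\item[(b)] For $J=2d$ and $\Lambda$ large enough, there are a Gaussian trial $P_0\in\cP$ without covariate shift and a constant $c>0$ such that
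\[
\liminf_{n\to\infty}P_0\{|\beta_0(\wh M)-\beta^*|\ge cn^{-\gamma_d}\}>0
\]
whenever $\wh M=M_{\wh\theta}+o_p(n^{-1/2})$. Moreover, there are Gaussian trials $P_n\in\cP$, with parameters within $O(n^{-1/2})$ of that of $P_0$, such that for large $n$ every estimator $\check\beta$ satisfies
\[
\max_{P\in\{P_0,P_n\}}P\{|\check\beta-\beta^*(P)|\ge cn^{-\gamma_d}\}\ge1/4 .
\]
\end{enumerate}
\end{theorem}

Part (a) adds a rate to the consistency theorem of \citet{liu2026}. It requires neither uniqueness nor interiority of the least favorable coupling. Part (b) shows that the rate cannot be improved. Its first assertion covers every estimate of the surface that is asymptotically linear with the same influence function as the plug-in, as a one-step estimate is designed to be. In particular, the normal limit for $\wh\beta_\lambda$ has no general extension to $\lambda=0$ once $d\ge2$.

\subsection{Uniform rates and the optimality of ridge stabilization}

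The constant in Theorem~\ref{thm:point}(a) depends on the population. We next seek a uniform guarantee for the prediction $\psi=\ell^\top\beta^*$, where $\ell\in\R^d$ is a fixed unit vector. We also let the analyst replace $\psi$ by any nearby target.

\begin{definition}[Risk under a bias budget]
For $b\ge0$ and $\cP'\subset\cP$, let
\[
\risk_n(b;\cP')=\inf_{\Psi}\ \inf_{\wh\Psi}\ \sup_{P\in\cP'}\E_P|\wh\Psi-\Psi(P)|.
\]
Here $\wh\Psi$ ranges over all estimators, and $\Psi$ over all functionals, possibly depending on the sample sizes, with $\sup_{P\in\cP'}|\Psi(P)-\psi(P)|\le b$.
\end{definition}

Thus $\risk_n(0;\cP')$ is the usual minimax risk. For $b>0$, the target $\Psi$ may come from any penalty, smoothing device or alternative ambiguity set that respects the budget.

\begin{theorem}[Minimax rate and optimal stabilization]\label{thm:global}
Fix $d\ge1$, $J\ge2$, $0<r<1$, a unit vector $\ell$, and $\Lambda$ sufficiently large in terms of $(d,J,r)$. There is $b_0>0$ such that, uniformly over $N\ge n\ge1$ and $0\le b\le b_0$,
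\[
\risk_n(b;\cP)\asymp\frac{n^{-1/2}}{b+n^{-1/4}} .
\]
The upper bound is attained by $\Psi=\ell^\top\beta^*_\lambda$ and $\wh\Psi=\ell^\top\wh\beta_\lambda$ with $\lambda=\mu b^2/(1+d)$. The lower bound holds already for Gaussian trials with known covariate laws, which can be taken equal when $J=2$.
\end{theorem}

The minimax rate for $\psi$ is therefore $n^{-1/4}$. By contrast, $\cR^*$ is a Lipschitz function of $\theta$ and is uniformly root-$n$ estimable. Uniform root-$n$ precision for the prediction requires a change of target that does not vanish with $n$, so the fixed penalty of \citet{liu2026} reflects a real constraint. Taking $\Psi(P)=\E_P\wh\psi$ also shows that an estimator $\wh\psi$ with bias at most $b$ on $\cP$ has worst-case standard deviation at least of the displayed order.

The upper bound does not assume an interior penalized coupling. That assumption in fact fails for all small $\lambda$ whenever $\beta^*\ne0$. By \eqref{eq:nuclear}, an interior coupling satisfies $\lambda\Gamma=K(\beta^*_\lambda)$, whereas $K(\beta^*_\lambda)\to K(\beta^*)\ne0$ as $\lambda\to0$.

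\subsection{The role of heteroscedasticity}

A worst case over $\cP$ might occur only at unusual trials. The next result shows that, with two or more surrogates, it also occurs arbitrarily close to homoscedastic ones. Put
\[
\bar W_a=\E W_a,\qquad \het(\theta)=\max_{a}\big(\E\|W_a-\bar W_a\|_F^2\big)^{1/2}.
\]

\begin{assumption}[Homoscedastic reference trial]\label{ass:ref}
The parameter $\theta^\circ$ is interior to $\Theta$, $\het(\theta^\circ)=0$, and $\beta^\circ=\beta^*(\theta^\circ)\ne0$.
\end{assumption}

The means may depend on the stratum, and the two arms may have different covariances. For a radius $\epsilon>0$, let $\Theta_h=\{\theta\in\Theta:|\theta-\theta^\circ|\le\epsilon,\ \het(\theta)\le h\}$, and let $\cP_h$ consist of the laws in $\cP$ with parameter in $\Theta_h$.

\begin{theorem}[Rates near homoscedasticity]\label{thm:local}
Under Assumptions~\ref{ass:basic}--\ref{ass:ref}, fix a unit vector $\ell$ and a sufficiently small $\epsilon>0$. There are $h_0,b_0,c_1,C_1>0$ such that the following hold uniformly over $N\ge n\ge1$, $0\le h\le h_0$ and $0\le b\le b_0$.
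\begin{enumerate}
\item[(a)] If $d\ge2$ and $b\le c_1h^2$, then
\[
\risk_n(b;\cP_h)\asymp\frac1{\sqrt n}+\min\Big\{h^2,\ \frac{h^{1/2}}{n^{1/4}},\ \frac{h}{b\sqrt n}\Big\},
\]
where the last entry is omitted if $b=0$.
\item[(b)] If $d=1$ or $b\ge C_1h^2$, then $\risk_n(b;\cP_h)\asymp n^{-1/2}$.
\end{enumerate}
In each case a ridge target and its plug-in estimator attain the rate, with $\lambda=0$ when $b=0$.
\end{theorem}

For $d\ge2$ and $b=0$ there are three regimes:
\[
\risk_n(0;\cP_h)\asymp
\begin{cases}
n^{-1/2},& n\le h^{-4},\\
h^2,& h^{-4}\le n\le h^{-6},\\
h^{1/2}n^{-1/4},& n\ge h^{-6}.
\end{cases}
\]
Throughout the middle regime, enrolling more patients does not change the order of the risk. The unpenalized plug-in estimator attains all three rates without knowledge of $h$. Part (b) supports the use of a fixed penalty when heteroscedasticity is mild, since a change of order $h^2$ in the target restores root-$n$ precision.

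\section{Least favorable trials}\label{sec:examples}

The constructions use the freedom to choose the mean effect. Fix $\mathbb Q_X$, the covariances, a vector $\beta^\circ$, and a maximizer $\Gamma^\circ$ of $\ip{\Gamma}{K(\beta^\circ)}$ over $\cG$. Let $v_0$ be the value of $c(\Gamma^\circ)-G(\Gamma^\circ)\beta^\circ$ when $\delta=0$. A constant effect $\delta=(\delta_Y,\delta_S^\top)^\top$ adds $(\delta_Y-\delta_S^\top\beta^\circ)\delta_S$ to this vector. Hence the choice
\begin{equation}\label{eq:tune}
m_0=0,\qquad \delta_S=-v_0,\qquad\delta_Y=1+\delta_S^\top\beta^\circ
\end{equation}
makes $(\beta^\circ,\Gamma^\circ)$ a saddle point of $\cR$, so that $\beta^*=\beta^\circ$.

\subsection{One surrogate and two strata}\label{sec:two}

Take $d=1$ and two equally likely strata with $W_a(x)=E_a(x)$, where
\[
E_1(1)=I,\qquad E_0(1)=3I,\qquad
E_1(2)=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad
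E_0(2)=\begin{pmatrix}1&-1\\-1&10+t\end{pmatrix}
\]
and $t$ is small. Multiplication gives $K(\beta)=(\beta/2)H_t(\beta)$, with
\begin{equation}\label{eq:H}
H_t(\beta)=\begin{pmatrix}\beta-1&22-10\beta+t(2-\beta)\\ \beta+3&9-13\beta+t(1-\beta)\end{pmatrix},\qquad
\det H_t(\beta)=-3(\beta-5)^2+t(3\beta-7).
\end{equation}
At $t=0$ the determinant has a double root, and $H_0(5)=4(1,2)^\top(1,-7)$ has rank one. A small $t>0$ creates two kinks in $F$ at distance of order $\sqrt t$ from $5$. The data determine $t$ only to order $n^{-1/2}$, which is the origin of the rate $n^{-1/4}$.

\subsection{A chain of surrogates}\label{sec:chain}

For $d\ge2$, put $k=d-1$ and let $f_1,\dots,f_k$ be the last $k$ coordinate vectors of $\R^{1+d}$. Set $f_{k+1}=0$ and $g_j=f_j+f_{j+1}$. Let $X=(X_1,X_2)$ be uniform on $\{1,2\}\times\{1,\dots,d\}$, and let $\xi_1,\dots,\xi_k$ be orthonormal mean-zero functions of $X_2$. With $t=0$ above, define
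\begin{equation}\label{eq:chain}
\begin{aligned}
W_1(X)&=\{E_1(X_1)\oplus w_1(X_1)I_k\}+h\sum_{j=1}^k\xi_j(X_2)(g_je^\top+eg_j^\top),\\
W_0(X)&=\{E_0(X_1)\oplus w_0(X_1)I_k\}+h\sum_{j=1}^k\xi_j(X_2)f_jf_j^\top .
\end{aligned}
\end{equation}
Here $(w_1(1),w_1(2))=(3,2)$ and $(w_0(1),w_0(2))=(2,7)$. The constant $h>0$ is fixed and small enough that all the matrices are positive definite. The means will be chosen so that $\beta^*=(5,0,\dots,0)^\top$.

In this trial a least favorable coupling can be rotated through successive angles of orders $\tau,\tau^2,\tau^4,\ldots$ while $q$ increases by only $O(\tau^{2^d})$. An error of size $\eta$ in the surface can reward that rotation by an amount of order $\eta\tau$. Appendix~\ref{app:point} shows that the balance of these two terms gives the exponent $\gamma_d$.

\subsection{Close trials with separated predictions}

The uniform lower bounds rest on the following pairs.

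\begin{proposition}[Separated pairs]\label{prop:pairs}
Fix a unit vector $\ell$.
\begin{enumerate}
\item[(a)] Let $d=1$ and let $\Lambda$ be large enough. There are $s_0,C>0$ such that, for $0<s\le s_0$, some $\theta_\pm\in\Theta$ satisfy $|\psi(\theta_+)-\psi(\theta_-)|\ge s$ and $|\theta_+-\theta_-|\le Cs^2$.
\item[(b)] Let $d\ge2$, $\epsilon>0$, and let Assumption~\ref{ass:ref} hold. There are $h_0,s_0,C>0$ such that, for $0<h\le h_0$ and $0<s\le s_0h^2$, some $\theta_\pm\in\Theta_h$ satisfy $|\psi(\theta_+)-\psi(\theta_-)|\ge s$ and $|\theta_+-\theta_-|\le Cs^2/h$.
\end{enumerate}
In both cases $\theta_+$ and $\theta_-$ differ only in the control-arm covariances.
\end{proposition}

Part (a) uses \eqref{eq:H}. For part (b) we add a rank-one, covariate-dependent term to each $W_a$ and leave the means of the reference trial unchanged. This gives $K(\beta)$ a small third singular value, and $\theta_+$ and $\theta_-$ place the maximizer on opposite sides of the resulting kink.

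\section{Discussion}

Holding the coupling matrix constant places the covariate average inside the nuclear norm in \eqref{eq:nuclear}. We have determined the effect of this structure on estimation of the transformation. The unpenalized estimator can converge slowly, but on the classes studied here no other estimator has a better worst-case order, and no other stabilization improves on the ridge tradeoff. Root-$n$ standard errors for $\wh\beta_\lambda$ should therefore be read as statements about $\beta^*_\lambda$.

The results have several limits. The trials of Sections~\ref{sec:two} and~\ref{sec:chain} are specially tuned and use large mean effects, so we do not claim that their pointwise behavior is typical. Theorem~\ref{thm:local} needs no tuning of the reference trial, but it does not give the rate in the window $c_1h^2<b<C_1h^2$ when $d\ge2$. Our constants depend on $d$, $J$, $r$ and $\Lambda$, and in the local result on the reference trial. Growing dimension, minimax rates with rough dependence on continuous covariates, and other ambiguity sets remain to be studied.

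{\setstretch{1}
}

\appendix

\section{Auxiliary results}

Positive constants $c$ and $C$ may change from line to line. A tilde marks a quantity computed from an admissible surface $\wt M$. In particular, $\wt K$ is defined by $\wt\cR(\beta,\Gamma)=\wt\cR(\beta,0)-2\ip{\Gamma}{\wt K(\beta)}$. The functions $\wt\cR(\cdot,\Gamma)+\mu|\cdot|^2$ and $\wt F_\lambda+\mu|\cdot|^2$ are concave. The penalized utility has a saddle point, whose first component is $\beta_\lambda(\wt M)$ and has norm at most $\|\wt M\|/\mu$. Terms containing $\lambda^{-1/2}$ are omitted from minima when $\lambda=0$.

\begin{lemma}[Perturbation of saddle points]\label{lem:saddle}
Let $M,\wt M$ lie in a bounded set of admissible surfaces, and let $(\beta,\Gamma)$, $(\wt\beta,\wt\Gamma)$ be any of their saddle points at level $\lambda\ge0$. Put $\eta=\|\wt M-M\|$, $\Delta=|\wt\beta-\beta|$ and $\Delta'=\|\wt\Gamma-\Gamma\|_F$. Then
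\begin{gather}
\mu\Delta^2+\lambda\Delta'^2\le C\eta\Delta+|\ip{\wt\Gamma-\Gamma}{\wt K(\beta)-K(\beta)}|\le C\eta(\Delta+\Delta'),\label{eq:key}\\
\Delta\le C\{\eta+\min(\eta^{1/2},\eta\lambda^{-1/2})\},\qquad
|\beta_\lambda(M)-\beta_0(M)|^2\le(1+d)\lambda/\mu.\label{eq:holder}
\end{gather}
\end{lemma}

\begin{proof}
Let $f$ and $\wt f$ be the two penalized utilities. Strong convexity in $\Gamma$ and strong concavity in $\beta$ give $f(\beta,\wt\Gamma)-f(\beta,\Gamma)\ge\lambda\Delta'^2$ and $f(\beta,\Gamma)-f(\wt\beta,\Gamma)\ge\mu\Delta^2$. Add these to the corresponding inequalities for $\wt f$. With $D=f-\wt f=\cR-\wt\cR$, the sum is
\[
2\mu\Delta^2+2\lambda\Delta'^2\le\{D(\beta,\Gamma)-D(\wt\beta,\Gamma)\}+\{D(\beta,\wt\Gamma)-D(\beta,\Gamma)\}.
\]
The first difference is at most $C\eta\Delta$, and the second equals $2\ip{\wt\Gamma-\Gamma}{\wt K(\beta)-K(\beta)}$. Since $\cG$ contains a Frobenius ball of radius $r$, $\|\wt K(\beta)-K(\beta)\|_F\le C\eta$. This proves \eqref{eq:key}. As $\Delta'$ is bounded, $C\eta\Delta'-\lambda\Delta'^2\le C\min(\eta,\eta^2/\lambda)$, and the first part of \eqref{eq:holder} follows. Finally, $F\le F_\lambda\le F+(1+d)\lambda$ gives $\mu|\beta_\lambda-\beta_0|^2\le F(\beta_0)-F(\beta_\lambda)\le(1+d)\lambda$.
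\end{proof}

Let $K^\circ$ be a square matrix of rank $m\ge1$. For $K$ near $K^\circ$, let $(y_j,z_j)_{j\le m}$ be its leading pairs of left and right singular vectors, and define
\[
U(K)=\sum_{j\le m}y_jz_j^\top,\qquad\Pi_1(K)=I-\sum_{j\le m}y_jy_j^\top,\qquad\Pi_0(K)=I-\sum_{j\le m}z_jz_j^\top.
\]
These maps are smooth near $K^\circ$. They are read off from the blocks of the spectral projection onto the $m$ largest eigenvalues of $\left(\begin{smallmatrix}0&K\\K^\top&0\end{smallmatrix}\right)$, and those eigenvalues are separated from the rest.

\begin{lemma}[Leading singular subspaces]\label{lem:svd}
The following hold for $K$ in a neighborhood of $K^\circ$, with $U,\Pi_1,\Pi_0$ evaluated at $K$.
\begin{enumerate}
\item[(a)] For all sufficiently small $\lambda\ge0$, every minimizer of $\lambda\|\Gamma\|_F^2-2\ip{\Gamma}{K}$ over $\cG$ satisfies $\Gamma=rU+\Pi_1\Gamma\Pi_0$. If $\lambda=0$ and $K$ has rank $m$, every $\Gamma\in\cG$ of this form is a minimizer.
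\item[(b)] Uniformly over $K$ of rank $m$ and small $D$,
\[
\|K+D\|_*=\|K\|_*+\ip{U}{D}+\|\Pi_1D\Pi_0\|_*+O(\|D\|_F^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\lambda>0$ the minimizer is obtained by truncating the singular values of $K/\lambda$ at $r$, and the leading $m$ of them exceed $r$. For $\lambda=0$, optimality means $\ip{\Gamma}{K}=r\|K\|_*$. This forces $y_j^\top\Gamma z_j=r$, and hence $\Gamma z_j=ry_j$ and $\Gamma^\top y_j=rz_j$, for $j\le m$. The converse is immediate.

(b) The sum of the $m$ largest singular values equals $\ip{U(K)}{K}$, so it is smooth. It is also convex with subgradient $U(K)$, which is therefore its gradient. The other singular values of $K+D$ sum to $\|\Pi_1'(K+D)\Pi_0'\|_*$, where primes denote evaluation at $K+D$. Since $\Pi_1K=K\Pi_0=0$, we have $\Pi_1'K\Pi_0'=(\Pi_1'-\Pi_1)K(\Pi_0'-\Pi_0)=O(\|D\|_F^2)$. Also $\Pi_1'D\Pi_0'=\Pi_1D\Pi_0+O(\|D\|_F^2)$.
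\end{proof}

The next lemma is the error bound of \citet{sturm2000} adapted to the operator-norm ball. We give the proof because the exact number of square roots matters.

\begin{lemma}[Error bound]\label{lem:error}
Let $\mathbb B_p$ be the unit operator-norm ball in $\R^{p\times p}$, $p\ge1$. Let $\rho$ be an affine map for which $\cS=\{\Gamma\in\mathbb B_p:\rho(\Gamma)=0\}$ is nonempty. Then $\dist(\Gamma,\cS)\le C|\rho(\Gamma)|^{2^{1-p}}$ on $\mathbb B_p$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the affine space $\{\rho=0\}$, so that $\dist(\Gamma,\mathcal L)\le C|\rho(\Gamma)|$. For $p=1$, $\mathcal L$ is the whole line or a point of $\mathbb B_1$, and the claim follows. Let $p\ge2$.

Suppose $\mathcal L$ contains an interior point of $\mathbb B_p$. The projection of $\Gamma$ onto $\mathcal L$ has operator norm at most $1+C|\rho(\Gamma)|$. Moving it a fraction $\min(1,C'|\rho(\Gamma)|)$ of the way to the interior point gives an element of $\cS$. Thus $\dist(\Gamma,\cS)\le C|\rho(\Gamma)|$, which suffices because $\rho$ is bounded on $\mathbb B_p$.

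Otherwise, separate $\mathcal L$ from the open ball. The separating functional is constant on $\mathcal L$, and $\mathcal L$ meets $\mathbb B_p$, so there is $D\ne0$ with $\ip{D}{\cdot}=\|D\|_*$ on $\mathcal L$. Write $D=\sum_j\sigma_jy_jz_j^\top$ with $\sigma_1>0$. For $\Gamma\in\mathbb B_p$,
\[
\sigma_1(1-y_1^\top\Gamma z_1)\le\|D\|_*-\ip{D}{\Gamma}\le C|\rho(\Gamma)|.
\]
Both $|\Gamma z_1-y_1|^2$ and $|\Gamma^\top y_1-z_1|^2$ are at most $2(1-y_1^\top\Gamma z_1)$. Hence $\Gamma$ lies within $C|\rho(\Gamma)|^{1/2}$ of
\[
\Gamma'=y_1z_1^\top+(I-y_1y_1^\top)\Gamma(I-z_1z_1^\top),
\]
and $|\rho(\Gamma')|\le C|\rho(\Gamma)|^{1/2}$. The matrices $\Gamma'$ form an isometric affine copy of $\mathbb B_{p-1}$ inside $\mathbb B_p$, and this copy contains $\cS$. The induction hypothesis applied to $\Gamma'$ completes the proof.
\end{proof}

\begin{lemma}[Change of surrogate coordinates]\label{lem:equiv}
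In a homoscedastic trial, replacing the surrogate vector $S$ by $Q^{-\top}S$, with $Q$ invertible, replaces $\beta^*$ by $Q\beta^*$.
\end{lemma}

\begin{proof}
Put $D=1\oplus Q^{-\top}$, so that $D^\top L(Q\beta)D=L(\beta)$. The new matrix $B$ is $DBD^\top$. The new square roots are $DW_aO_a=O_a^\top W_aD^\top$ for orthogonal matrices $O_a$. By \eqref{eq:nuclear} and orthogonal invariance of the nuclear norm, the new criterion at $Q\beta$ equals the old one at $\beta$.
\end{proof}

Two Gaussian trials in $\cP$ with the same covariate laws have Kullback--Leibler divergence at most $Cn|\theta-\theta'|^2$ for the full sample. By Pinsker's inequality,
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_\theta,P_{\theta'})\le C\sqrt n\,|\theta-\theta'|.
\end{equation}

\begin{lemma}[Testing under a bias budget]\label{lem:test}
Suppose $\cP'$ contains Gaussian trials with common covariate laws along the segment from $\theta_-$ to $\theta_+$. If $|\theta_+-\theta_-|\le t$ and $|\psi(\theta_+)-\psi(\theta_-)|\ge s\ge4b$, then $\risk_n(b;\cP')\ge cs/(1+\sqrt n\,t)$.
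\end{lemma}

\begin{proof}
By \eqref{eq:tv}, the segment can be cut into $m\le C(1+\sqrt n\,t)$ pieces whose endpoints are within $1/2$ in total variation. An eligible $\Psi$ changes by at least $s-2b\ge s/2$ along the segment, and so by at least $s/(2m)$ across some piece. At the endpoints $P,P'$ of that piece, the two risks of any estimator sum to at least $|\Psi(P)-\Psi(P')|\{1-\mathrm{TV}(P,P')\}\ge s/(4m)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:point}}\label{app:point}

\subsection{Upper bound}

Let $(\wt\beta,\wt\Gamma)$ be an unpenalized saddle point for $\wt M$. Put $\eta=\|\wt M-M\|$ and $\Delta=|\wt\beta-\beta^*|$. By \eqref{eq:holder}, $\Delta\to0$ as $\eta\to0$. If $\beta^*=0$, then
\[
0\le\wt F(\wt\beta)\le F(\wt\beta)+C\eta\Delta\le-\mu\Delta^2+C\eta\Delta,
\]
so $\Delta\le C\eta$ and we are done.

Assume $\beta^*\ne0$. Then $K(\beta^*)$ has rank $m\ge1$. Evaluate $U,\Pi_1,\Pi_0$ there, and define
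\begin{gather*}
\rho(\Gamma)=c(\Gamma)-G(\Gamma)\beta^*=\tfrac12\nabla_\beta\cR(\beta^*,\Gamma),\\
\cF=\{\Gamma\in\cG:\Gamma=rU+\Pi_1\Gamma\Pi_0\},\qquad \cS=\{\Gamma\in\cF:\rho(\Gamma)=0\}.
\end{gather*}
By Lemma~\ref{lem:svd}(a), $\cF$ is the set on which $\cR(\beta^*,\cdot)$ takes its minimum $\cR^*$. Hence $\cS$ is the nonempty set of $\Gamma$ for which $(\beta^*,\Gamma)$ is a saddle point.

We have $\wt K(\wt\beta)=K(\beta^*)+O(\Delta+\eta)$. By Lemma~\ref{lem:svd}(a) and smoothness of $U,\Pi_1,\Pi_0$, the matrix $\wt\Gamma$ is within $C(\Delta+\eta)$ of $\Gamma^\flat=rU+\Pi_1\wt\Gamma\Pi_0\in\cF$. The identity $\wt c(\wt\Gamma)=\wt G(\wt\Gamma)\wt\beta$ gives $|\rho(\wt\Gamma)|\le C(\Delta+\eta)$, and so $|\rho(\Gamma^\flat)|\le C(\Delta+\eta)$. The set $\cF$ is a single point or an affine copy of $\mathbb B_p$ with $p=1+d-m\le d$. Lemma~\ref{lem:error} therefore yields
\begin{equation}\label{eq:dist}
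\dist(\wt\Gamma,\cS)\le C(\Delta+\eta)^{2^{1-d}}.
\end{equation}
Apply \eqref{eq:key} with $\Gamma$ the point of $\cS$ nearest to $\wt\Gamma$. If $\Delta\ge\eta$, it gives $\Delta^2\le C\eta\Delta^{2^{1-d}}$. Since $1/(2-2^{1-d})=2\gamma_d\le1$, we obtain $\Delta\le C\eta^{2\gamma_d}$ in all cases. This proves (a).

\subsection{Lower bound}

We find an interior parameter $\theta_0$, a direction $\dot\theta$ that leaves $\mathbb Q_X$ fixed, and $\nu,c>0$ with the following property. If $\dot M$ is the derivative of $M_\theta$ along $\dot\theta$ at $\theta_0$, then for all small $\eta>0$,
\begin{equation}\label{eq:cone}
\|\wt M-M-\eta\dot M\|\le\nu\eta\quad\Longrightarrow\quad|\beta_0(\wt M)-\beta^*|\ge c\eta^{2\gamma_d}.
\end{equation}

For $d=1$, take two equally likely strata with $W_a\equiv I$, and use \eqref{eq:tune} to make $\beta^*=1$. Then $K(\beta^*)$ is nonsingular, so the criterion is locally smooth in $(\beta,\wt M)$. By strong concavity and the implicit function theorem, $\beta_0(\cdot)$ is differentiable at $M$. By Lemma~\ref{lem:equiv}, its derivative is nonzero in the direction that rescales $S$. This gives \eqref{eq:cone}.

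For $d\ge2$ we use the trial \eqref{eq:chain} and prove \eqref{eq:cone} in Steps 1--4. Put $\beta^\circ=(5,0,\dots,0)^\top$ and $u=u(\beta^\circ)$, and identify $\R^2$ with the first two coordinates.

\medskip\noindent\emph{Step 1: the derivative of $K$.}
Since $L(\beta)f_j=\beta_{j+1}u(\beta)$, and the $\xi_j$ are orthonormal, centered and independent of $X_1$,
\[
K(\beta)=\E\{(E_1\oplus w_1I_k)L(\beta)(E_0\oplus w_0I_k)\}+h^2\sum_{j=1}^k\beta_{j+1}(g_je^\top+eg_j^\top)u(\beta)f_j^\top .
\]
Along the first axis this equals $(\beta_1/2)H_0(\beta_1)\oplus0$. Hence $K(\beta^\circ)$ has rank one. The range of $\Pi_1$ is spanned by $(2,-1)^\top,f_1,\dots,f_k$. The range of $\Pi_0$ is spanned by $f_0,f_1,\dots,f_k$, where $f_0=(7,1)^\top/\sqrt{50}$. Write $\partial_iK$ for the derivative in $\beta_i$ at $\beta^\circ$. From \eqref{eq:H}, $(2,-1)H_0'(5)(7,1)^\top=0$, so $\Pi_1(\partial_1K)\Pi_0=0$. For $1\le j\le k$,
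\[
\partial_{j+1}K=f_j\{\E(w_1E_0u)\}^\top+\E(w_0E_1u)f_j^\top+h^2g_jf_j^\top .
\]
For the two values of $X_1$, $(7,1)E_0u$ equals $6$ and $-9$, while $(2,-1)E_1u$ equals $7$ and $-2$. The weights $w_1=(3,2)$ and $w_0=(2,7)$ make both averages zero. Thus
\begin{equation}\label{eq:pencil}
\Pi_1(\partial_1K)\Pi_0=0,\qquad\Pi_1(\partial_{j+1}K)\Pi_0=h^2g_jf_j^\top .
\end{equation}

\noindent\emph{Step 2: the least favorable couplings.}
The matrix $\Gamma^\circ=r(U+\sum_{j=1}^kf_jf_j^\top)$ maximizes $\ip{\Gamma}{K(\beta^\circ)}$ over $\cG$. Choose the means by \eqref{eq:tune}, so that $\beta^*=\beta^\circ$ and $\rho(\Gamma^\circ)=0$. This defines $\theta_0$, which is interior for large $\Lambda$. Write $\Gamma_{ij}=f_i^\top\Gamma f_j$. For $\Gamma\in\cF$, \eqref{eq:nuclear} and \eqref{eq:pencil} give
\begin{equation}\label{eq:residual}
\rho_1(\Gamma)=0,\qquad\rho_{j+1}(\Gamma)=h^2(r-\Gamma_{jj}-\Gamma_{j+1,j}),\quad1\le j\le k,
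\end{equation}
where $\Gamma_{k+1,k}=0$. On $\cS$ this forces $\Gamma_{kk}=r$. Because $\|\Gamma\|_\op\le r$, the rest of that row vanishes, and then $\Gamma_{k-1,k-1}=r$. Continuing downward, every $\Gamma\in\cS$ satisfies $f_j^\top\Gamma=rf_j^\top$ for $1\le j\le k$.

\medskip\noindent\emph{Step 3: a rotation with a small residual.}
For small $\tau>0$, define angles by $\tan(\alpha_j/2)=\tau^{2^{j-1}}$ for $1\le j\le k$, and set $\alpha_{k+1}=0$. Let $T_j$ be the rotation in the plane of $f_{j-1},f_j$ that sends $f_{j-1}$ to $f_{j-1}\cos\alpha_j+f_j\sin\alpha_j$. The product $T=T_1\cdots T_k$ satisfies
\[
f_j^\top Tf_{j-1}=\sin\alpha_j,\qquad f_j^\top Tf_j=\cos\alpha_j\cos\alpha_{j+1},\qquad
T=I+2\tau(f_1f_0^\top-f_0f_1^\top)+O(\tau^2).
\]
For $j<k$ and $z=\tan(\alpha_j/2)$,
\[
\cos\alpha_j\cos\alpha_{j+1}+\sin\alpha_{j+1}=\frac{(1-z^2)^2}{1+z^4}+\frac{2z^2}{1+z^4}=1 .
\]
Let $\Gamma_0\in\cS$. Since $T$ is orthogonal and acts only on the range of $\Pi_0$, we have $\Gamma_0T\in\cF$. By Step 2, $f_j^\top\Gamma_0T=rf_j^\top T$ for $1\le j\le k$. Hence only the last coordinate in \eqref{eq:residual} is nonzero, and
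\begin{equation}\label{eq:small}
|\rho(\Gamma_0T)|=h^2r(1-\cos\alpha_k)\le C\tau^{2^{d-1}}.
\end{equation}

\noindent\emph{Step 4: the perturbation.}
The vector $L(\beta^\circ)\bar W_0f_0$ is a nonzero element of $\R^2$. Choose $y\in\R^2$ with $y^\top L(\beta^\circ)\bar W_0f_0=1$, and let $\dot\theta$ add $f_1y^\top+yf_1^\top$ to every $W_1(x)$. The derivative of $K(\beta^\circ)$ along $\dot\theta$ is $f_1y^\top L(\beta^\circ)\bar W_0$.

Let $\wt M$ satisfy the hypothesis of \eqref{eq:cone}, with saddle point $(\wt\beta,\wt\Gamma)$. The affine function $D(\Gamma)=\wt\cR(\beta^*,\Gamma)-\cR(\beta^*,\Gamma)$ is $C\eta$-Lipschitz. Let $\Gamma_0$ minimize it over $\cS$. Since $f_1^\top(\Gamma_0T-\Gamma_0)=2r\tau f_0^\top+O(\tau^2)$,
\[
D(\Gamma_0T)-D(\Gamma_0)=-4r\eta\tau+O(\eta\tau^2+\nu\eta\tau)\le-2r\eta\tau
\]
when $\nu$ and $\tau$ are small. Completing the square gives $\wt q(\Gamma)=\wt\cR(\beta^*,\Gamma)+\wt\rho^{\top}\wt G^{-1}\wt\rho$, where $\wt\rho=\wt c-\wt G\beta^*=\rho+O(\eta)$. Since $\wt\Gamma$ minimizes $\wt q$, \eqref{eq:small} yields
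\[
\wt q(\wt\Gamma)\le\wt q(\Gamma_0T)\le\cR^*+D(\Gamma_0)-2r\eta\tau+C(\tau^{2^d}+\eta^2).
\]
In the other direction,
\[
\wt q(\wt\Gamma)\ge\wt\cR(\beta^*,\wt\Gamma)\ge\cR^*+D(\wt\Gamma)\ge\cR^*+D(\Gamma_0)-C\eta\dist(\wt\Gamma,\cS).
\]
Take $\tau=(c_0\eta)^{1/(2^d-1)}$ with $c_0$ small. Then $\tau^{2^d}=c_0\eta\tau$ and $\eta=o(\tau)$, so the two displays give $\dist(\wt\Gamma,\cS)\ge c\tau$. By \eqref{eq:dist},
\[
|\wt\beta-\beta^*|+C\eta\ge c\tau^{2^{d-1}}=c'\eta^{2\gamma_d}.
\]
As $2\gamma_d<1$, this proves \eqref{eq:cone}.

\medskip\noindent\emph{Step 5: the statistical conclusions, for all $d\ge1$.}
Let $P_0$ be the Gaussian trial at $\theta_0$ with $\mathbb P_X=\mathbb Q_X$. The mean and square-root coordinates of $\sqrt n(\wh\theta-\theta_0)$ have a nondegenerate Gaussian limit. The frequency coordinates are independent of them. Since $N\ge n$, the central limit theorem puts the frequency coordinates in any fixed ball about zero with probability bounded away from zero for large $n$. Hence, for every $\nu'>0$,
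\[
\liminf_{n\to\infty}P_0\{|\sqrt n(\wh\theta-\theta_0)-\dot\theta|\le\nu'\}>0 .
\]
For small $\nu'$, this event implies the hypothesis of \eqref{eq:cone} for $\wh M$ with $\eta=n^{-1/2}$, outside an event of vanishing probability. This proves the first assertion of (b).

For the second, let $P_n$ have parameter $\theta_0+c_2n^{-1/2}\dot\theta$, with $c_2>0$ so small that \eqref{eq:tv} is at most $1/2$. By \eqref{eq:cone}, the values of $\beta^*$ under $P_0$ and $P_n$ are at least $2cn^{-\gamma_d}$ apart for some $c>0$. The two error probabilities of any estimator then sum to at least $1/2$. \qed

\section{Proof of Proposition~\ref{prop:pairs}}

We use a standard fact. If finite concave functions on $\R^d$ converge pointwise to a strongly concave function, then the convergence is locally uniform and their maximizers converge to its maximizer.

\subsection{One surrogate}

Use the trial of Section~\ref{sec:two}, giving target mass zero to any further strata. Take $m_0=0$ and $\delta=(\delta_Y+\sigma,1)^\top$. For a $2\times2$ matrix, $\|H\|_*^2=\|H\|_F^2+2|\det H|$. Near $(\beta,t)=(5,0)$, \eqref{eq:nuclear} therefore reads
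\[
F(\beta)=f(\beta,t)+2\sigma\beta-\frac{r\beta|\det H_t(\beta)|}{\|H_t(\beta)\|_F}+O\big(\{\det H_t(\beta)\}^2\big).
\]
Here $f(\beta,t)$ is the value of $\tr\{L(\beta)B\}-r\beta\|H_t(\beta)\|_F$ at $\sigma=0$. It is smooth and depends on $\delta_Y$ only through the term $2\beta\delta_Y$. Choose $\delta_Y$ so that $\partial_\beta f(5,0)=0$. Put $a_0=-\partial_\beta^2f(5,0)/2$ and $a_1=5r/\|H_0(5)\|_F>0$.

For a constant $t_0>0$, let $\theta_\pm$ correspond to $t=\pm t_0\sigma^2$, with criteria $F^\pm$. By \eqref{eq:H}, as $\sigma\downarrow0$, the function $\sigma^{-2}\{F^\pm(5+\sigma w)-F^\pm(5)\}$ converges pointwise to $\Phi_\pm(w)-\Phi_\pm(0)$, where
\[
\Phi_\pm(w)=2w-a_0w^2-a_1|3w^2\mp8t_0| .
\]
The limits inherit strong concavity, and the behavior of $\Phi_+$ near zero shows that $a_0-3a_1\ge\mu$. The maximizer of $\Phi_-$ is $1/(a_0+3a_1)$. If $8t_0>3/(a_0-3a_1)^2$, then $1/(a_0-3a_1)$ is a local maximizer of $\Phi_+$, and hence the global one. Fix such a $t_0$. For all small $\sigma$ we get $|\beta^*(\theta_+)-\beta^*(\theta_-)|\ge c\sigma$, while $|\theta_+-\theta_-|=2t_0\sigma^2$. Setting $s=c\sigma$ proves (a).

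\subsection{Near a homoscedastic trial}

A circle marks a quantity at $\theta^\circ$, and $u^\circ=u(\beta^\circ)$. A subscript $S$ selects the last $d$ coordinates. The matrix $K^\circ(\beta)=W_1^\circ L(\beta)W_0^\circ$ has rank two near $\beta^\circ$, so $F^\circ$ is smooth there. Thus
\[
F^\circ(\beta^\circ+v)=F^\circ(\beta^\circ)-v^\top\Omega v+O(|v|^3),\qquad\Omega\succeq\mu I.
\]
Evaluate $U,\Pi_1,\Pi_0$ at $K^\circ(\beta^\circ)$. Let $\mathcal N=\{e,u^\circ\}^\perp$, which has dimension $d-1\ge1$. The range of $\Pi_a$ is $(W_a^\circ)^{-1}\mathcal N$. Every nonzero $p\in\mathcal N$ has $p^\top(W_a^\circ)^{-1}p>0$, and therefore $\Pi_ap\ne0$.

Fix $p_0\in\mathcal N$ with $|p_0|=1/2$. Choose $g\in\R^d$ such that, with $\chi=g^\top\beta^\circ$ and $p_1=(\chi,g^\top)^\top$,
\[
\chi\ne0,\qquad\Pi_1p_1\ne0,\qquad\ell^\top\Omega^{-1}g\ne0 .
\]
Each condition excludes only a proper subspace. For the second, note that a nonzero $g\perp\beta^\circ$ gives $p_1\in\mathcal N$. Rescale $g$ so that $\chi>0$ and $|p_1|\le1$. By construction $p_1^\top u^\circ=0$.

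Let $(v_1,v_2)$ be the basis of $\mathcal N^\perp$ dual to $(e,u^\circ)$. For small $h,\kappa>0$ and a constant $t_0>0$, put
\[
\sigma=h^2\kappa,\qquad t=t_0\sigma\kappa,\qquad p_\pm=p_0\pm tv_1+\kappa v_2 .
\]
Let $\xi(X)$ have mean zero and variance one under $\mathbb Q_X^\circ$. Define $\theta_\pm$ by keeping the means and covariate law of $\theta^\circ$ and setting
\[
W_1(x)=W_1^\circ+h\xi(x)p_1p_1^\top,\qquad W_0^\pm(x)=W_0^\circ+h\xi(x)p_\pm p_\pm^\top .
\]
For small $h$ and $\kappa$ these parameters lie in $\Theta_h$, and $|\theta_+-\theta_-|\le Cht=Ct_0\sigma^2/h$. They satisfy
\begin{align*}
B^\pm&=B^\circ+h^2\big(|p_1|^2p_1p_1^\top+|p_\pm|^2p_\pm p_\pm^\top\big),\\
K^\pm(\beta)&=K^\circ(\beta)+h^2\{p_1^\top L(\beta)p_\pm\}\,p_1p_\pm^\top .
\end{align*}

Fix $w\in\R^d$, set $\beta=\beta^\circ+\sigma w$, and let $(h,\kappa)\to(0,0)$ in any manner. We have
\[
p_1^\top e=\chi,\qquad p_\pm^\top e=\pm t,\qquad p_1^\top u(\beta)=-\sigma g^\top w,\qquad p_\pm^\top u(\beta)=\kappa-\sigma p_{\pm,S}^\top w .
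\]
Using $h^2\kappa=\sigma$, these identities give
\begin{align*}
\tr[\{L(\beta)-L(\beta^\circ)\}(B^\pm-B^\circ)]&=\sigma^2\{2|p_0|^2p_{0,S}^\top w+o(1)\},\\
K^\pm(\beta)-K^\circ(\beta)&=\sigma^2\{(g^\top w\pm\chi t_0)p_1p_0^\top+o(1)\}.
\end{align*}
Apply Lemma~\ref{lem:svd}(b) at the rank-two matrix $K^\circ(\beta)$. It follows that $\sigma^{-2}\{F^\pm(\beta^\circ+\sigma w)-F^\pm(\beta^\circ)\}$ converges to $\Phi_\pm(w)-\Phi_\pm(0)$, where
\begin{gather*}
\Phi_\pm(w)=-w^\top\Omega w+2z^\top w-2r\omega\,|g^\top w\pm\chi t_0|,\\
z=|p_0|^2p_{0,S}-r(p_1^\top Up_0)g,\qquad\omega=|\Pi_1p_1|\,|\Pi_0p_0|>0 .
\end{gather*}
Put $w_\pm=\Omega^{-1}(z\mp r\omega g)$, which does not depend on $t_0$. Fix $t_0$ with $\chi t_0>|g^\top w_\pm|$. Then $\Phi_\pm$ is differentiable with zero gradient at $w_\pm$, so $w_\pm$ is its maximizer. Moreover,
\[
\ell^\top(w_+-w_-)=-2r\omega\,\ell^\top\Omega^{-1}g\ne0.
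\]
Hence there are $h_0,\kappa_0,c>0$ such that $|\psi(\theta_+)-\psi(\theta_-)|\ge c\sigma$ for all $h\le h_0$ and $\kappa\le\kappa_0$. Setting $s=ch^2\kappa$ proves (b). \qed

\section{Proof of Theorem~\ref{thm:global}}

With $\lambda=\mu b^2/(1+d)$, the second part of \eqref{eq:holder} shows that $\ell^\top\beta^*_\lambda$ respects the budget. The map $\theta\mapsto M_\theta$ is Lipschitz on $\Theta$. The first part of \eqref{eq:holder}, together with \eqref{eq:thetahat} and Jensen's inequality, bounds the risk by $C\{n^{-1/2}+\min(n^{-1/4},n^{-1/2}/b)\}$. For $b\le1$ this has the stated order.

For the lower bound, Proposition~\ref{prop:pairs} supplies pairs with separation $s$ and distance at most $Cs^2$, for every $s$ up to some $s_1>0$. For $d=1$ this is part (a). For $d\ge2$, use part (b) with $h=h_0$ and the reference trial that has uniform covariates, $W_a\equiv I$, and means chosen by \eqref{eq:tune} so that $\beta^\circ$ is the first coordinate vector. Let $b_0=\min(1,s_1/8)$ and $s=4b+s_1n^{-1/4}/2$. Then $\sqrt n\,s^2\ge s_1^2/4$, and Lemma~\ref{lem:test} gives $\risk_n(b;\cP)\ge c/(\sqrt n\,s)$. \qed

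\section{Proof of Theorem~\ref{thm:local}}

\begin{lemma}[Local modulus of continuity]\label{lem:local}
Under Assumption~\ref{ass:ref}, there are $\lambda_0,C>0$ and a neighborhood of $\theta^\circ$ with the following property. If $\theta,\theta'$ lie in this neighborhood, $\het(\theta)\le h\le1$, $\eta=|\theta-\theta'|$ and $0\le\lambda\le\lambda_0$, then
\begin{align}
|\beta^*_\lambda(\theta)-\beta^*_\lambda(\theta')|&\le C\big[\eta+\min\{h^2,(h\eta)^{1/2},h\eta\lambda^{-1/2}\}\big],\label{eq:modulus}\\
|\beta^*_\lambda(\theta)-\beta^*(\theta)|&\le Ch^2.\label{eq:localbias}
\end{align}
When $d=1$, the minimum in \eqref{eq:modulus} can be dropped.
\end{lemma}

\begin{proof}
Let $(\beta,\Gamma)$ and $(\beta',\Gamma')$ be saddle points for $\theta$ and $\theta'$, with $\Delta=|\beta'-\beta|$ and $\Delta'=\|\Gamma'-\Gamma\|_F$. By \eqref{eq:holder}, if the neighborhood and $\lambda_0$ are small, then $K_\theta(\beta)$ and $K_{\theta'}(\beta')$ are close to the rank-two matrix $K^\circ(\beta^\circ)$. Evaluate $\Pi_1,\Pi_0$ at $K_\theta(\beta)$. Lemma~\ref{lem:svd}(a) gives
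\begin{equation}\label{eq:nullblock}
\Gamma'-\Gamma=\Pi_1(\Gamma'-\Gamma)\Pi_0+O(\Delta+\eta).
\end{equation}

Write $L=L(\beta)$ and $K_\theta=\bar K_\theta+\Xi_\theta$, where
\[
\bar K_\theta=\bar W_1L\bar W_0,\qquad \Xi_\theta=\E\{(W_1-\bar W_1)L(W_0-\bar W_0)\}.
\]
The stratum probabilities are bounded below near $\theta^\circ$, so $W_a(x)-\bar W_a=O(h)$ for every $x$. Hence $\Xi_\theta=O(h^2)$ and $\Xi_{\theta'}-\Xi_\theta=O(h\eta+\eta^2)$. As $\bar K_\theta$ has rank two, all singular values of $K_\theta$ after the second are $O(h^2)$. Thus $K_\theta\Pi_0$ and $\Pi_1K_\theta$ are $O(h^2)$, and so are $L\bar W_0\Pi_0$ and $\Pi_1\bar W_1L$. Since
\[
\bar K_{\theta'}-\bar K_\theta=(\bar W_1'-\bar W_1)L\bar W_0+\bar W_1L(\bar W_0'-\bar W_0)+O(\eta^2),
\]
we obtain $\Pi_1\{K_{\theta'}(\beta)-K_\theta(\beta)\}\Pi_0=O(h\eta+\eta^2)$. Inserting this and \eqref{eq:nullblock} in \eqref{eq:key} gives
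\[
\mu\Delta^2+\lambda\Delta'^2\le C\eta(\Delta+\eta)+Ch\eta\Delta',
\]
and therefore
\begin{equation}\label{eq:two}
\Delta\le C\big[\eta+\min\{(h\eta)^{1/2},h\eta\lambda^{-1/2}\}\big].
\end{equation}
When $d=1$ we have $\Pi_1=\Pi_0=0$, so the term $Ch\eta\Delta'$ is absent and $\Delta\le C\eta$.

It remains to prove the bounds of order $h^2$. Let $\bar\theta$ be obtained from $\theta$ by replacing every $W_a(x)$ by $\bar W_a$. The map $\theta\mapsto\bar\theta$ is Lipschitz and fixes $\theta^\circ$. After shrinking the neighborhood, \eqref{eq:two} with $h=\lambda=0$ gives $|\beta^*(\bar\theta)-\beta^*(\bar\theta')|\le C\eta$.

Evaluate $\bar U,\bar\Pi_1,\bar\Pi_0$ at $\bar K_\theta(\beta)$. Then $\Gamma=r\bar U+\bar\Pi_1\Gamma\bar\Pi_0+O(h^2)$. Each derivative $\partial_jL$ has the form $vu^\top+uv^\top$ with $u=u(\beta)$, and $\bar\Pi_a\bar W_au=0$. Hence $\bar\Pi_1(\partial_j\bar K_\theta)\bar\Pi_0=0$. Since also $\|M_\theta-M_{\bar\theta}\|\le Ch^2$,
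\[
\nabla_\beta\cR_{\bar\theta}(\beta,r\bar U)=\nabla_\beta\cR_\theta(\beta,\Gamma)+O(h^2)=O(h^2).
\]
The coupling $r\bar U$ minimizes $\cR_{\bar\theta}(\beta,\cdot)$. With $\bar\beta=\beta^*(\bar\theta)$, it follows that
\[
0\le\cR_{\bar\theta}(\bar\beta,r\bar U)-\cR_{\bar\theta}(\beta,r\bar U)\le Ch^2|\bar\beta-\beta|-\mu|\bar\beta-\beta|^2 .
\]
Thus $|\beta^*_\lambda(\theta)-\beta^*(\bar\theta)|\le Ch^2$ for every $\lambda\in[0,\lambda_0]$, which implies \eqref{eq:localbias}. The same argument applies to $\theta'$, for which $\het(\theta')\le C(h+\eta)$. The triangle inequality gives $\Delta\le C(\eta+h^2)$. With \eqref{eq:two}, this proves \eqref{eq:modulus}.
\end{proof}

\noindent\emph{Upper bounds.}
Take $\epsilon$ so small that the ball of radius $2\epsilon$ about $\theta^\circ$ lies in the neighborhood of Lemma~\ref{lem:local}. For $\theta\in\Theta_h$, the bound \eqref{eq:modulus} then extends to all $\theta'\in\Theta$, because its left side is bounded and $\eta\ge\epsilon$ outside that ball. Its right side is concave and increasing in $\eta$. By \eqref{eq:thetahat},
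\[
\sup_{P\in\cP_h}\E_P|\wh\beta_\lambda-\beta^*_\lambda|\le C\big[n^{-1/2}+\min\{h^2,\ h^{1/2}n^{-1/4},\ h(n\lambda)^{-1/2}\}\big].
\]
For (a), take $\lambda=\mu b^2/(1+d)$, which respects the budget and is at most $\lambda_0$ if $b_0$ is small. If $b\ge C_1h^2$, take $\lambda=\lambda_0$, which respects the budget by \eqref{eq:localbias} and gives the rate $n^{-1/2}$. If $d=1$, take $\lambda=0$; the minimum is then absent from the bound.

\medskip\noindent\emph{Lower bounds.}
For fixed $\mathbb Q_X$ the set $\Theta_h$ is convex, so Lemma~\ref{lem:test} applies to any two of its points with the same covariate law. Apply Lemma~\ref{lem:equiv} to $\theta^\circ$ with $Q=I+s_2\ell\beta^{\circ\top}/|\beta^\circ|^2$, for a small fixed $s_2>0$. The result is a point of $\Theta_0$ at which $\psi$ is larger by $s_2$. If $b_0\le s_2/4$, Lemma~\ref{lem:test} gives $\risk_n(b;\cP_h)\ge cn^{-1/2}$ for all $h\ge0$. This completes (b), and also (a) when $h=0$.

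Finally let $d\ge2$, $0<h\le h_0$ and $b\le c_1h^2$, where $c_1=s_0/4$ with $s_0$ from Proposition~\ref{prop:pairs}(b). Put $\zeta=h/\sqrt n$ and
\[
s=\max\{4b,\ s_0\min(h^2,\zeta^{1/2})\}\le s_0h^2 .
\]
Proposition~\ref{prop:pairs}(b) and Lemma~\ref{lem:test} give
\[
\risk_n(b;\cP_h)\ge\frac{cs}{1+s^2/\zeta}\ge\frac c2\min\Big(s,\frac\zeta s\Big)\ge c'\min\Big(h^2,\zeta^{1/2},\frac\zeta b\Big).
\]
Together with the bound $cn^{-1/2}$, this proves (a). \qed

\end{document}
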